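\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assm}{Assumption}
\newtheorem{rmrk}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Elementary Calculus Suffices to Prove PI Stabilizability of\\
Permanent Magnet Synchronous Motors with Viscous Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortega, Monshizadeh, Monshizadeh, Bazylev and Pyrkin proved that PI current
control globally asymptotically stabilizes a permanent magnet synchronous motor
with positive viscous friction and constant load, if the proportional gain
exceeds a threshold. The load may be known, or estimated from the speed, the
currents and the motor parameters. This note proves both cases with one short
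argument, for the same range of gains and without assuming equal inductances.
A shift of the integrator state puts the two closed loops in the same form.
Multiplying the motor equations by the state errors shows that an energy is
non-increasing, and multiplying the electrical ones by the integrator state
shows that it is integrable. No invariance principle or theorem on cascades is
needed, and convergence is exponential on bounded sets.
\end{abstract}

\section{Introduction}
\label{sec1}

The currents of a permanent magnet synchronous motor (PMSM) are usually
regulated by a PI controller. Since the motor is nonlinear, it is not evident
that this loop recovers from every initial condition. Ortega et al.\
\cite{ORT} proved global asymptotic stability (GAS) under positive viscous
friction, constant load and a sufficiently large proportional gain. Their
Proposition~1 treats a known load. Their Proposition~2 adds a model-based load
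estimator.

The proof in \cite{ORT} has two stages. The first combines a dissipativity
lemma for the motor, a passivity lemma for the controller, a Schur complement
and Krasovskii's invariance theorem. The second regards the adaptive loop as a
cascade. It uses the first stage, a theorem of Panteley and Lor\'ia
\cite{PANLOR} to bound the trajectories, and a theorem of Seibert and Su\'arez
\cite{SEISUA} to make them converge. The dissipativity lemma belongs to the
theory of shifted passivity \cite{JAY,MON}. Two later works deal with
non-salient machines, that is, with equal inductances. Verrelli and Tomei
\cite{VERTOM} include an outer speed loop and obtain GAS, with exponential
convergence on compact sets, by repeated use of the persistency of excitation
lemma. Pr\'evost et al.\ \cite{PRE} obtain a lower gain threshold for scalar
gains and constant current references.

Here both propositions of \cite{ORT} are proved together, salient motors
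included. We keep the energy function of \cite{ORT} and make two changes.
First, we subtract in advance from the integrator the contribution that the
estimation error has yet to make. The adaptive loop then has a quadratic
Lyapunov function, so the second stage and its two cascade theorems disappear.
Second, we replace the invariance theorem by the derivative of one more
quadratic expression, which also gives a rate. The resulting proof uses only
completion of squares, integration, and the continuation of bounded solutions
of differential equations. Both devices are classical in other settings, see
Remarks~\ref{remshift} and~\ref{remcredit}.

Section~\ref{sec2} gives the models and Section~\ref{sec3} the controllers.
The argument is in Section~\ref{sec4}, and Section~\ref{sec5} reads off the
gain thresholds. Section~\ref{sec6} contains two examples and
Section~\ref{sec7} concludes. No proof depends on the remarks or the examples.

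\medskip
\noindent\textbf{Notation.} The Euclidean norm is $|\cdot|$, and
$\|x\|_K^2:=x^\top Kx$. Gain matrices are symmetric, and inequalities between
them refer to their quadratic forms. We put $\sigma:=\col(0,1)$.

\section{Motor Models}
\label{sec2}

\subsection{The $dq$ equations}

The model studied in \cite{ORT} is
\begin{equation}
\label{sys}
\begin{aligned}
L_d\,\frac{di_d}{dt}&=-R_si_d+\omega L_qi_q+v_d,\\
L_q\,\frac{di_q}{dt}&=-R_si_q-\omega L_di_d-\omega\Phi+v_q,\\
J\,\frac{d\omega}{dt}&=-R_m\omega+n_p\big[(L_d-L_q)i_di_q+\Phi i_q\big]-\tau_L .
\end{aligned}
\end{equation}
Its state $x=\col(i_d,i_q,\omega)$ consists of the currents $y=\col(i_d,i_q)$
and the electrical speed. Its input is the voltage $u=\col(v_d,v_q)$. The
constants $L_d,L_q,R_s,J,n_p,\Phi$ and the friction coefficient $R_m$ are
positive. The load torque $\tau_L$ is a constant of either sign. We abbreviate
$M:=J/n_p$ and $\rho:=R_m/n_p$.

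\subsection{Incremental equations}

For a constant desired speed $\omega^\star$, the operating point is
\[
x^\star=\col(0,i^\star,\omega^\star),\qquad
i^\star=\frac{\tau_L+R_m\omega^\star}{n_p\Phi},\qquad
u^\star=\col(-L_q\omega^\star i^\star,\ \Phi\omega^\star+R_si^\star).
\]
Write $\tilde x=x-x^\star=\col(a,b,w)$, $\tilde y=\col(a,b)$ and
$\tilde u=u-u^\star$. With $\omega=\omega^\star+w$, the model \eqref{sys}
becomes
\begin{equation}
\label{inc}
\begin{aligned}
L_d\dot a&=-R_sa+L_q(\omega b+i^\star w)+\tilde u_1,\\
L_q\dot b&=-R_sb-L_d\omega a-\Phi w+\tilde u_2,\\
M\dot w&=-\rho w+(L_d-L_q)a(b+i^\star)+\Phi b .
\end{aligned}
\end{equation}

\section{Problem Formulation}
\label{sec3}

The controller is
\begin{equation}
\label{pi}
\dot x_c=y-\sigma\hat\imath,\qquad
u=-K_Ix_c-K_P(y-\sigma\hat\imath),
\end{equation}
with an arbitrary matrix $K_I>0$. The two scenarios of \cite{ORT} differ in
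the current reference $\hat\imath$.

\begin{description}
\item[S1] The load is known and $\hat\imath=i^\star$.
\item[S2] The speed is measured, the motor parameters below are known, and the
load is estimated. For an arbitrary gain $\ell>0$,
\begin{equation}
\label{est}
\begin{gathered}
J\dot\chi=-R_m\omega+n_p\big[(L_d-L_q)i_di_q+\Phi i_q\big]-\hat\tau_L,\\
\hat\tau_L=\ell(\chi-\omega),\qquad
\hat\imath=\frac{\hat\tau_L+R_m\omega^\star}{n_p\Phi}.
\end{gathered}
\end{equation}
\end{description}

In S2 the choice of $K_P$ may use only the following information on the load.

\begin{assm}
\label{ass1}
The load satisfies $|\tau_L|\le\tau_L^{\max}$ for a given $\tau_L^{\max}$.
\end{assm}

The desired equilibrium is $(x^\star,x_c^\star)$ in S1 and
$(x^\star,x_c^\star,\chi^\star)$ in S2, where
\[
x_c^\star:=-K_I^{-1}u^\star,\qquad \chi^\star:=\omega^\star+\tau_L/\ell .
\]
Our task is to show that it is GAS for all sufficiently large $K_P$. Let $\xi$
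be the deviation of the closed-loop state from it. We say that convergence is
\emph{exponential on bounded sets} if, for each bounded set of initial
conditions, there are $\kappa,\gamma>0$ such that
$|\xi(t)|\le\kappa\exp(-\gamma t)|\xi(0)|$ for all $t\geq0$.

\section{Energy Analysis}
\label{sec4}

\subsection{A common form for the two controllers}

\begin{lemma}
\label{lem1}
Let $\lambda:=\ell/J$ in S2 and $\lambda:=1$ in S1, and define
\[
e:=\hat\imath-i^\star,\qquad
z:=x_c-x_c^\star-\sigma e/\lambda,\qquad
g:=(K_P-K_I/\lambda)\sigma .
\]
In both scenarios,
\begin{equation}
\label{ctl}
\dot e=-\lambda e,\qquad \dot z=\tilde y,\qquad
\tilde u=-K_Iz-K_P\tilde y+ge .
\end{equation}
In S1, $e=0$ and $\xi=(\tilde x,z)$. In S2, the map
$\xi\mapsto(\tilde x,z,e)$ is linear and invertible.
\end{lemma}

\begin{proof}
In S1 this restates \eqref{pi}. In S2, subtracting the last equation of
\eqref{sys} from the first of \eqref{est} gives
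$J(\dot\chi-\dot\omega)=\tau_L-\hat\tau_L$. Since
\[
n_p\Phi\,e=\hat\tau_L-\tau_L=\ell(\chi-\chi^\star-w),
\]
we get $\dot e=-\lambda e$, as well as the claim about the coordinates. Next,
$y-\sigma\hat\imath=\tilde y-\sigma e$, so
$\dot z=(\tilde y-\sigma e)+\sigma e=\tilde y$. Substituting
$x_c=x_c^\star+z+\sigma e/\lambda$ in \eqref{pi} gives $\tilde u$.
\end{proof}

\begin{rmrk}
\label{remshift}
The shift is $e(t)/\lambda=\int_t^\infty e(s)\,ds$. Without it, the derivative
of the energy contains a product of $e$ with the integrator error, and there is
no damping in the integrator error to absorb that product. With it, $e$ acts
only as a voltage, and multiplies only the damped variables $\tilde y$. Changes
of coordinates of this kind are standard in forwarding designs \cite{SEP}. We
have not seen one applied to this problem.
\end{rmrk}

\subsection{Decay of the energy}

Define the constants $\alpha:=(L_q-L_d)\omega^\star$ and $\beta:=L_di^\star$.

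\begin{lemma}
\label{lem2}
Suppose that $K_I>0$, $\lambda>0$ and $R_sI_2+K_P\ge\diag(r_d,r_q)$, where
\begin{equation}
\label{gain}
r_q>0,\qquad \mu:=r_d-\frac{\alpha^2}{4r_q}-\frac{\beta^2}{4\rho}>0 .
\end{equation}
Then the origin of \eqref{inc}, \eqref{ctl} is GAS, and convergence is
exponential on bounded sets.
\end{lemma}

\begin{proof}
\emph{The energy is non-increasing.} Let
\[
W:=\tfrac12\big(L_da^2+L_qb^2+Mw^2+\|z\|_{K_I}^2\big).
\]
Multiply the equations \eqref{inc} by $a,b,w$ and add. The terms in $\Phi$
cancel, and the terms on the right that contain an inductance sum to
\[
(L_q-L_d)(\omega-w)ab+L_di^\star aw=a(\alpha b+\beta w).
\]
By \eqref{ctl}, therefore, $\dot W\le-Q+e\,g^\top\tilde y$, where
\begin{align*}
Q&:=r_da^2+r_qb^2+\rho w^2-a(\alpha b+\beta w)\\
&\phantom{:}=\mu a^2+r_q\Big(b-\frac{\alpha a}{2r_q}\Big)^2
+\rho\Big(w-\frac{\beta a}{2\rho}\Big)^2 .
\end{align*}
By \eqref{gain}, $Q\ge2\delta|\tilde x|^2$ for some $\delta>0$. Also
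$e\,g^\top\tilde y\le\delta|\tilde x|^2+|g|^2e^2/(4\delta)$. Put $V:=W+ce^2$
with $2\lambda c=\delta+|g|^2/(4\delta)$. Then
\begin{equation}
\label{dec}
\dot V\le-\delta\big(|\tilde x|^2+e^2\big).
\end{equation}
As $V$ is a positive definite quadratic form in $(\tilde x,z,e)$, all solutions
are bounded and exist for $t\ge0$, and the origin is stable.

\emph{The energy is integrable.} Fix $V_0>0$ and take any solution with
$V(0)\le V_0$. With $L:=\diag(L_d,L_q)$, the first two equations of
\eqref{inc} read
\[
L\dot{\tilde y}=-K_Iz+h,\qquad
h:=-(R_sI_2+K_P)\tilde y+ge+
\begin{bmatrix}L_q(\omega b+i^\star w)\\-L_d\omega a-\Phi w\end{bmatrix}.
\]
Multiply them by $z$. Since $\dot z=\tilde y$, the function
$S:=z^\top L\tilde y$ satisfies
\[
\dot S=\|\tilde y\|_L^2-\|z\|_{K_I}^2+z^\top h
\le\|\tilde y\|_L^2-\tfrac12\|z\|_{K_I}^2+\tfrac12\|h\|_{K_I^{-1}}^2 .
\]
Adding $V$ cancels the term in $z$ on the right. What remains is a quadratic
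form in $(\tilde x,e)$ whose coefficients are polynomials in $\omega$, and
$\omega$ is bounded on $\{V\le V_0\}$. Hence, for a constant $C=C(V_0)>0$,
\[
V+\dot S\le C\big(|\tilde x|^2+e^2\big)\le-\frac C\delta\,\dot V .
\]
Since $S$ is a quadratic form, $|S|\le mV$ for some constant $m$. Integrating,
and using that $V$ is non-increasing, we obtain
\begin{equation}
\label{rate}
t\,V(t)\le\int_0^tV(s)\,ds\le T\,V(0),\qquad T:=2m+C/\delta .
\end{equation}
Thus $V(t)\to0$, which proves GAS. Finally, \eqref{rate} applies from any
starting time with the same $T$, so $V(t+2T)\le V(t)/2$ for all $t\ge0$. This
is the exponential convergence.
\end{proof}

\begin{rmrk}
\label{remcredit}
The function $W$ and its balance for $e=0$ are those of \cite{ORT}, which
builds on \cite{JAY}. The function $S$ is the classical virial, or Chetaev,
cross term. Zonetti et al.\ \cite[Proposition~7]{ZON} add a small multiple of
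such a term to the energy to get a strict Lyapunov function for PID control of
power converters. Integrating it, as in the multiplier method for damped waves
\cite{KOM}, avoids the small parameter and the two definiteness tests that go
with it.
\end{rmrk}

\begin{rmrk}
In general no other quadratic function could replace $W$. Consider S1 with
$L_d\ne L_q$ and $K_I$ not diagonal, and let $F(\tilde x,z)$ be a quadratic
form with $\dot F\le0$ everywhere. The cubic part of $\dot F$,
\[
\frac{L_q}{L_d}\,bw\,\partial_aF-\frac{L_d}{L_q}\,aw\,\partial_bF
+\frac{L_d-L_q}{M}\,ab\,\partial_wF,
\]
must vanish. Setting $a,b,w$ to zero in turn shows that
$2F=p_1L_da^2+p_2L_qb^2+p_3Mw^2+z^\top\Pi z$ with $\Pi$ symmetric. Then
$\dot F$ is affine in $z$, which forces $\Pi=\diag(p_1,p_2)K_I$. Symmetry
gives $p_2=p_1$, and the cubic part gives $p_3=p_1$. So $F=p_1W$.
\end{rmrk}

\section{Main Results}
\label{sec5}

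For a torque $\tau$, define
\[
A(\tau):=\frac{L_d^2\,\tau^2}{4R_mn_p\Phi^2},\qquad
\bar k(\tau):=\frac{A(\tau)+\sqrt{A(\tau)^2+\alpha^2}}{2}-R_s .
\]

\subsection{The PI controller with known load}

\begin{prop}[{cf.\ \cite[Proposition~1]{ORT}}]
\label{pro1}
Consider \eqref{sys}, \eqref{pi} in scenario S1, with $K_I>0$ and
$K_P\ge k_pI_2$. If
\begin{equation}
\label{kp1}
k_p>\bar k(\tau_L+R_m\omega^\star),
\end{equation}
then $(x^\star,x_c^\star)$ is GAS, and convergence is exponential on bounded
sets. In particular this holds for all $k_p\ge k_p^{\min}$, where $k_p^{\min}$
is any positive number above the right side of \eqref{kp1}. For $L_d=L_q$,
condition \eqref{kp1} is
\begin{equation}
\label{nonsal}
k_p>\frac{L_d^2}{4R_mn_p\Phi^2}(\tau_L+R_m\omega^\star)^2-R_s .
\end{equation}
\end{prop}

\begin{proof}
Let $r:=R_s+k_p$ and $A:=A(\tau_L+R_m\omega^\star)=\beta^2/(4\rho)$. By
\eqref{kp1}, $r$ exceeds the larger root of $s^2-As-\alpha^2/4$, which is
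nonnegative. So $r>0$ and $r>A+\alpha^2/(4r)$. This is \eqref{gain} with
$r_d=r_q=r$, and Lemmas~\ref{lem1} and~\ref{lem2} apply. If $L_d=L_q$ then
$\alpha=0$, which gives \eqref{nonsal}.
\end{proof}

\begin{rmrk}
\label{remsign}
The proof in \cite{ORT} establishes GAS under its inequality (18), which in
our notation is
\[
(R_s+k_p)I_2>\begin{bmatrix}A&\alpha/2\\ \alpha/2&0\end{bmatrix}.
\]
This is equivalent to \eqref{kp1}, so no gains are lost. The non-salient bound
(15) of \cite{ORT} is printed with $\tau_L+R_m|\omega^\star|$ in place of
$\tau_L+R_m\omega^\star$. It implies \eqref{nonsal} if $\tau_L\ge0$ or
$\omega^\star\ge0$. If both are negative, it should be read with $|\tau_L|$,
and then it again implies \eqref{nonsal}. Section~\ref{sec6} shows that a
correction is needed in that case.
\end{rmrk}

\subsection{The adaptive PI controller}

\begin{prop}[{cf.\ \cite[Proposition~2]{ORT}}]
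\label{pro2}
Consider \eqref{sys}, \eqref{pi}, \eqref{est} under Assumption~\ref{ass1},
with $\ell>0$, $K_I>0$ and $K_P\ge k_pI_2$. If
\begin{equation}
\label{kp2}
k_p>\bar k\big(\tau_L^{\max}+R_m|\omega^\star|\big),
\end{equation}
then $(x^\star,x_c^\star,\chi^\star)$ is GAS, and convergence is exponential
on bounded sets. The threshold does not depend on $\ell$ or $K_I$, and it
depends on the load only through $\tau_L^{\max}$.
\end{prop}

\begin{proof}
Since $\bar k(\tau)$ is an increasing function of $|\tau|$, \eqref{kp2}
implies \eqref{kp1}, and hence \eqref{gain} with $r_d=r_q=R_s+k_p$. Apply
Lemmas~\ref{lem1} and~\ref{lem2}.
\end{proof}

\begin{rmrk}
Only the $d$-axis gain has to be large. In either scenario, \eqref{gain} shows
that $K_P=\diag(k_d,k_q)$ works for any $k_q\ge0$ once
$R_s+k_d>\beta^2/(4\rho)+\alpha^2/\big(4(R_s+k_q)\big)$.
\end{rmrk}

\section{Numerical Examples}
\label{sec6}

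The motor simulated in \cite{ORT} has, in SI units, $L_d=0.0312$, $L_q=0.055$,
$R_s=6$, $\Phi=0.236$, $n_p=3$ and $R_m=0.02$. For $\tau_L^{\max}=4.6$ and
$\omega^\star=104.72$ we find $A\approx3.264$ and $\alpha\approx2.492$. The
threshold in \eqref{kp2} is then about $-2.315$, in line with the value $-2.32$
reported there.

The second example concerns the sign in Remark~\ref{remsign}. In S1, take
\[
L_d=L_q=J=n_p=\Phi=R_m=1,\qquad R_s=\tfrac14,\qquad \tau_L=\omega^\star=-4,
\]
with $K_P=\frac14I_2$ and $K_I=k_iI_2$. Here $\tau_L+R_m|\omega^\star|=0$, so
the bound as printed would admit every positive $k_p$. We have $i^\star=-8$.
At $k_i=0$ the Jacobian of the $(\tilde x,z)$ system at the origin is block
triangular, and its $\tilde x$ block is
\[
\begin{bmatrix}-\frac12&-4&-8\\4&-\frac12&-1\\0&1&-1\end{bmatrix},
\quad\text{with characteristic polynomial}\quad
\big(s+\tfrac52\big)\big(s^2-\tfrac12s+\tfrac{39}2\big).
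\]
Two eigenvalues have real part $1/4$. By continuity of eigenvalues, the
equilibrium is unstable for all small $k_i>0$.

\section{Conclusions and Future Research}
\label{sec7}

For a motor with positive friction and constant load, and for gains above the
thresholds \eqref{kp1} and \eqref{kp2}, both stability results of \cite{ORT}
follow from the two inequalities \eqref{dec} and \eqref{rate}. With a known
load, the energy balance is the original one, and the simplification lies in
dispensing with the invariance principle and the matrix tests. With an
estimated load, the whole cascade analysis is replaced by a linear substitution
and the term $ce^2$.

Two questions are not addressed here.
\begin{itemize}
\item The thresholds are only sufficient. It would be useful to know how far
they can be lowered for salient motors, as \cite{PRE} does for non-salient
ones.
\item Lemma~\ref{lem1} relies on the autonomous decay of the estimation error.
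The reference produced by an outer speed PI, treated for non-salient motors in
\cite{VERTOM}, lacks this property and would need a further argument.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{JAY}
B. Jayawardhana, R. Ortega, E. Garc\'ia-Canseco and F. Casta\~nos, Passivity of
nonlinear incremental systems: Application to PI stabilization of nonlinear RLC
circuits, \emph{Systems \& Control Letters}, vol.~56, pp.~618--622, 2007.

\bibitem{KOM}
V. Komornik, \emph{Exact Controllability and Stabilization: The Multiplier
Method}, Masson and Wiley, 1994.

\bibitem{MON}
N. Monshizadeh, P. Monshizadeh, R. Ortega and A. van der Schaft, Conditions on
shifted passivity of port-Hamiltonian systems, arXiv:1711.09065, 2017.

\bibitem{ORT}
R. Ortega, N. Monshizadeh, P. Monshizadeh, D. Bazylev and A. Pyrkin, Permanent
magnet synchronous motors are globally asymptotically stabilizable with PI
current control, arXiv:1806.01419, 2018. Statement and equation numbers refer
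to the arXiv version.

\bibitem{PANLOR}
E. Panteley and A. Lor\'ia, On global uniform asymptotic stability of nonlinear
time-varying systems in cascade, \emph{Systems \& Control Letters}, vol.~33,
pp.~131--138, 1998.

\bibitem{PRE}
A. Pr\'evost, V. L\'echapp\'e, R. Delpoux and X. Brun, A robust mechanical
sensorless control strategy for active rectification of small wind turbines,
arXiv:2503.17561, 2025.

\bibitem{SEISUA}
P. Seibert and R. Su\'arez, Global stabilization of nonlinear cascade systems,
\emph{Systems \& Control Letters}, vol.~14, pp.~347--352, 1990.

\bibitem{SEP}
R. Sepulchre, M. Jankovi\'c and P. Kokotovi\'c, \emph{Constructive Nonlinear
Control}, Springer, 1997.

\bibitem{VERTOM}
C. M. Verrelli and P. Tomei, Global stability for the inner and outer PI
control actions in non-salient-pole PMSMs, \emph{Automatica}, vol.~117, 108988,
2020.

\bibitem{ZON}
D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh, PID passivity-based
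droop control of power converters: Large-signal stability, robustness and
performance, arXiv:2101.05047, 2021.

\end{thebibliography}

\end{document}
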